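\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\PS}{\mathbb{P}^S}
\newcommand{\nt}{\tilde{n}}

\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{condition}{Condition}

\title{SVARs with breaks: A midpoint proof of the rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the rank condition of Bacchiocchi and Kitagawa (2024) for local identification of structural vector autoregressions with breaks (SVAR-WB). Both directions come from one exact identity: two nearby observationally equivalent points are the ends $M\pm MH$ of an infinitesimal rotation of their midpoint $M$. The proof needs no Jacobian of the reduced form, no differential equation and no constant rank theorem. We prove sufficiency as originally stated. Necessity, as originally stated, is false. We prove it at all points where the rank takes its generic value and the inequality restrictions are slack, and show that neither qualification can be dropped. The same identity gives an equivalence that does not require the generic rank: the condition holds exactly when some neighborhood of the point contains no pair of distinct observationally equivalent admissible points.
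\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{BK24}, henceforth BK, have recently developed a theory of identification for structural vector autoregressions whose parameters change at known dates, and whose restrictions may tie one regime to another. Their main result, Theorem 5, says that such a model is locally identified at a point if and only if a certain matrix has full column rank there. The statement connects two different problems. Identification concerns the orthogonal matrices $Q$ that preserve the restrictions, and these solve quadratic equations. The rank condition concerns the skew-symmetric matrices $H$ for which the infinitesimal rotation $I+H$ preserves them, and these solve linear equations. Since $I+H$ is orthogonal only when $H=0$, the difficulty lies in passing from one problem to the other.

Our first contribution is to make this passage by an identity, with no approximation. The equality restrictions require a transformation $X$ of the parameters to lie in a linear space $\Ls$. If $Q$ is close to the identity and $M$ is the midpoint of $X$ and $XQ$, then
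\[
X=M-MH,\qquad XQ=M+MH
\]
for a skew-symmetric $H$. Hence $X$ and $XQ$ both lie in $\Ls$ exactly when $M$ and $MH$ do. Read in one direction, this says that a lack of identification makes the rank fail at the midpoint. Read in the other, it turns a failure of the rank into two observationally equivalent points.

The second contribution concerns the scope of the theorem. We prove the ``if'' part as BK state it. The ``only if'' part cannot be proved as they state it, because one of their own examples contains a globally identified point at which the rank is deficient. We prove it at regular points, in the sense of \citet{Roth71}, at which the inequality restrictions do not bind. Counterexamples show that each of these hypotheses is needed.

The third contribution is to say what the rank condition means without regularity. At every point with slack inequalities, it is equivalent to the map from admissible structural parameters to the reduced form being one-to-one on a neighborhood. This is a special feature of the model: for a general smooth map, such as $x\mapsto x^3$, injectivity does not imply full rank.

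\subsection{Related literature}
\label{sec:lit}

The closest work is the proof in BK, which uses infinitesimal rotations in the manner of \citet{Luc06}. It vectorizes the restrictions on $I+H$ and determines when they force $H=0$. This settles the linear problem, and the equivalence with local identification is taken for granted. The established way to justify such an equivalence goes back to \citet{Roth71}; see \citet{AG97} for SVARs, \citet{BF15} for SVARs with breaks, and \citet{Bek86} for rotations of factor loadings. One computes a Jacobian, assumes that its rank is locally constant, and then either integrates a vector field in its kernel or invokes the constant rank theorem. We use none of this. Our only existence argument is a single application of the contraction principle, on which the usual proofs of both of those tools already rest.

The ingredients are borrowed from other fields. The correspondence between $H$ and $Q$ is the transform of \citet{Cay46}. Moving between a pair of equivalent objects and an infinitesimal motion of their midpoint is the averaging and de-averaging technique of rigidity theory; see \citet{CW10} and \citet[Theorem 2.11]{Izm17}. In that theory, the counterpart of the rank condition at regular points is due to \citet{AR78}. A midpoint argument also gives the familiar proof that a quadratic map with everywhere nonsingular Jacobian is injective \citep{BCW82}. Our fixed-point equation is one step of the implicit midpoint rule, which is known to conserve quadratic invariants \citep{Coo87}. What we add is the use of these ideas to prove the rank condition, which we have not seen in the SVAR literature.

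The shock-by-shock condition in Corollary \ref{corol:Rec} is BK's extension of that of \citet{RWZ10}, and the polynomial argument in Corollary \ref{corol:AE} is the one that BK adapt from \citet{Joh95}. \citet{BK20} study SVARs that are identified locally but not globally. \citet{Mil26} gives a brief algebraic treatment of a different model, in which only the variances of the shocks change.

Section \ref{sec:model} sets out the model, Section \ref{sec:identification} states the theorem and its consequences, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:Proofs} contains the entire proof of the theorem, and Appendix \ref{app:examples} the counterexamples.

\section{Econometric framework: SVAR with breaks}
\label{sec:model}

There are $n\geq2$ variables and $s$ regimes, separated by known dates. In regime $p$,
\begin{equation}
\label{eq:SVARWB}
A_{p0}y_t=a_p+\sum_{i=1}^{l}A_{pi}y_{t-i}+\varepsilon_t,
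\end{equation}
where $A_{p0}$ is nonsingular and $\varepsilon_t$ is Gaussian white noise with covariance $I_n$. With $A_{p+}=(a_p,A_{p1},\ldots,A_{pl})$, the reduced-form parameters are
\[
B_{p+}=A_{p0}^{-1}A_{p+},\qquad \Sigma_p=(A_{p0}'A_{p0})^{-1}.
\]
We put $A_p=(A_{p0},A_{p+})'$, so that column $j$ of $A_p$ holds the coefficients of equation $j$. A parameter point is a tuple $A=(A_1,\ldots,A_s)$.

\emph{All operations on tuples are performed regime by regime.} Thus $AQ=(A_1Q_1,\ldots,A_sQ_s)$ and $I=(I_n,\ldots,I_n)$, and a tuple is orthogonal, skew-symmetric or nonsingular when each of its members is. The parameter space $\PS$ is open and is invariant under $A\mapsto AQ$ for orthogonal $Q$.

\section{Theory of identification}
\label{sec:identification}

We fix the notions of identification in Section \ref{sec:def} and the restrictions in Section \ref{sec:restr}. The results follow in Section \ref{sec:Id}.

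\subsection{Identification}
\label{sec:def}

Two points $A$ and $\tilde A$ are observationally equivalent, or simply \emph{equivalent}, when they have the same reduced form. Define
\begin{equation}
\label{eq:Q}
Q_p=(\tilde A_{p0}A_{p0}^{-1})',\qquad p=1,\ldots,s.
\end{equation}
The covariance matrices agree when $Q_pQ_p'=I_n$, and the remaining parameters agree when $\tilde A_{p+}=Q_p'A_{p+}$. Equivalence therefore means that $\tilde A=AQ$ with $Q$ orthogonal. By Eq. (\ref{eq:Q}), two equivalent points are distinct exactly when $Q\neq I$, and $Q\to I$ when they approach a common limit in $\PS$.

Let $\As\subset\PS$ be the set of \emph{admissible} points, those that satisfy all the restrictions.

\begin{defin}[Local identification]
\label{def:local}
The SVAR-WB is \emph{locally identified at} $A\in\As$ if, in some neighborhood of $A$, the only admissible point equivalent to $A$ is $A$ itself.
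\end{defin}

\begin{defin}[Identification around a point]
\label{def:around}
The SVAR-WB is \emph{identified around} $A\in\As$ if, in some neighborhood of $A$, no two distinct admissible points are equivalent.
\end{defin}

The first notion is the one used by BK. The second is stronger.

\subsection{Identifying restrictions}
\label{sec:restr}

\noindent\textit{Equality restrictions}
\medskip

\noindent
The restrictions bear on $g\times n$ matrices $X_p=G(A_p)$, made for instance of structural coefficients or impulse responses. We write $X=\G(A)$ for the tuple. With $e_j$ the $j$-th column of $I_n$ and known $f_j\times g$ matrices $R_{p,j}^*$, they read
\begin{equation}
\label{eq:restr}
\sum_{p=1}^{s}R_{p,j}^*X_pe_j=0,\qquad j=1,\ldots,n.
\end{equation}
These $f=f_1+\cdots+f_n$ equations cover both zero restrictions within a regime and stability restrictions across regimes. Let $\Ls$ be the linear space of all tuples $X$ that solve them. The following are BK's Conditions 2 and 3.

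\begin{condition}
\label{cond:equiv}
$\G(AQ)=\G(A)Q$ for every $A\in\PS$ and every orthogonal $Q$.
\end{condition}

\begin{condition}
\label{cond:smooth}
$\G$ is of class $C^1$, and its derivative has rank $sgn$ throughout $\PS$.
\end{condition}

Condition \ref{cond:equiv} is assumed from now on. Condition \ref{cond:smooth} is needed only for two supplementary results, Theorem \ref{theo:main}(c) and Corollary \ref{corol:AE}. By the inverse function theorem, it makes $\G$ a coordinate projection in suitable local $C^1$ coordinates. In particular, $\G$ is then continuous and maps open sets to open sets.

\bigskip
\noindent\textit{Inequality restrictions}
\medskip

\noindent
The normalization and any sign, ranking or forecast error variance restrictions select $\As$ within $\G^{-1}(\Ls)$. Their form plays no role, so we allow $\As$ to be any subset of $\G^{-1}(\Ls)$. We call $A\in\As$ \emph{interior} if all points of $\G^{-1}(\Ls)$ close enough to $A$ are admissible. This holds when these restrictions are finitely many continuous inequalities, all strict at $A$.

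\subsection{Conditions for identification in SVAR-WB}
\label{sec:Id}

\noindent\textit{Necessary and sufficient rank condition}
\medskip

\noindent
Let $\nt=n(n-1)/2$. A skew-symmetric tuple $H$ is determined by the vector $h\in\mathbb{R}^{s\nt}$ of its entries below the diagonals. Substituting $XH$ for $X$ in Eq. (\ref{eq:restr}) gives $f$ linear equations in $h$. Let $\V(X)$ be their $f\times s\nt$ coefficient matrix. Its entries are linear in $X$, and
\begin{equation}
\label{eq:V}
\V(X)h=0\quad\Longleftrightarrow\quad XH\in\Ls.
\end{equation}
This is the matrix of BK's Theorem 5.\footnote{BK use linear coordinates $\theta$ on $\Ls$, with $X_pe_k=S_{p,k}^*\theta_k$, and write the matrix as a product. The right factor sends $h$ to the vector whose $j$-th block stacks $H_1e_j,\ldots,H_se_j$. The left factor is block diagonal, with $j$-th block $(R_{1,j}^*X_1,\ldots,R_{s,j}^*X_s)$. The product thus sends $h$ to the vector with blocks $\sum_pR_{p,j}^*X_pH_pe_j$, as $\V(X)$ does.}

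\begin{defin}[Regular point]
\label{def:regular}
Let $r$ be the largest rank of $\V$ on $\Ls$. A point $A\in\As$ is \emph{regular} if $\rk\V(\G(A))=r$.
\end{defin}

Minors are polynomials, so the rank $r$ is attained on an open dense subset of $\Ls$. The definition is therefore Rothenberg's requirement that the rank be constant near $\G(A)$ in $\Ls$.

\begin{theo}[Rank condition for identification]
\label{theo:main}
Let $A$ be an admissible point of the SVAR-WB in Eq. (\ref{eq:SVARWB}), let $X=\G(A)$, and consider the condition
\begin{equation}
\label{eq:rank}
\rk\V(X)=s\nt.
\end{equation}
\begin{itemize}
\item[(a)] If (\ref{eq:rank}) holds, the model is locally identified at $A$.
\item[(b)] If $A$ is interior and regular, the model is locally identified at $A$ if and only if (\ref{eq:rank}) holds.
\item[(c)] If $A$ is interior and Condition \ref{cond:smooth} holds, the model is identified around $A$ if and only if (\ref{eq:rank}) holds.
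\end{itemize}
\end{theo}

\begin{proof}
The argument is given in Appendix \ref{app:Proofs}.
\end{proof}

Parts (a) and (b) are the two directions of BK's Theorem 5, for any number of variables and regimes and any pattern of restrictions. The hypotheses in (b) are absent from their statement, and Appendix \ref{app:examples} shows that the conclusion fails if either is removed. Part (c) has no counterpart in BK.

\bigskip
\noindent\textit{Local identification almost everywhere}
\medskip

\noindent
Regularity excludes only a null set. Here null sets refer to the manifold $\G^{-1}(\Ls)$.

\begin{corol}
\label{corol:AE}
Under Condition \ref{cond:smooth}, almost every admissible point is regular. If $r=s\nt$, then (\ref{eq:rank}) holds, and the model is locally identified, at almost every admissible point. If $r<s\nt$, and in particular if $f<s\nt$, then (\ref{eq:rank}) holds nowhere and local identification fails at almost every interior point.
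\end{corol}

\begin{proof}
If $r=0$, every point is regular. Otherwise some $r\times r$ minor of $\V$ is a nonzero polynomial on $\Ls$, so its zero set is null in $\Ls$. Since $\G$ is locally a projection, Fubini's theorem shows that the preimage of this set is null in $\G^{-1}(\Ls)$. All admissible points outside the preimage are regular, and Theorem \ref{theo:main}(a)--(b) gives the rest.
\end{proof}

This contains BK's Theorem 6. It also gives their order condition $f\geq s\nt$, Theorem 1, as a requirement for identification on a set of interior points of positive measure.

\bigskip
\noindent\textit{Sufficient rank condition and partial identification}
\medskip

\noindent
Let $\V_i(X)$ be the $f_i\times s(n-i)$ matrix with columns $R_{p,i}^*X_pe_k$, for $1\leq p\leq s$ and $i<k\leq n$. The next corollary contains BK's Theorems 2 and 3.

\begin{corol}
\label{corol:Rec}
Let $A\in\As$ and $X=\G(A)$, and suppose that $\V_1(X),\ldots,\V_j(X)$ have full column rank. Then every admissible point equivalent to $A$ and close enough to it has the same first $j$ equations as $A$ in all regimes. If $j=n-1$, then (\ref{eq:rank}) holds.
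\end{corol}

\begin{proof}
The matrices $\V_1(M),\ldots,\V_j(M)$ have full column rank for $M$ near $X$. For such $M$, let $H$ be skew-symmetric with $MH\in\Ls$, and let $i\leq j$. If the first $i-1$ columns of every $H_p$ vanish, so do the first $i$ entries of column $i$. The $i$-th group of restrictions then says that $\V_i(M)$ annihilates the remaining entries of $H_1e_i,\ldots,H_se_i$, so these vanish too. By induction, $H_pe_i=0$ for all $p$ and all $i\leq j$.

With $M=X$ and $j=n-1$ this gives $H=0$, hence (\ref{eq:rank}). For an admissible $AQ$ near $A$, take $M$ and $H$ from Lemma \ref{lemma:mid} in Appendix \ref{app:Proofs}. Eq. (\ref{eq:Cayley}) gives $Q-I=(I+Q)H$, so $Q_pe_i=e_i$ for $i\leq j$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The rank condition for SVAR-WBs follows from two features of the model: the equality restrictions are linear in $\G(A)$, and equivalent points differ by a rotation. Together they make the linear problem an exact description of the quadratic one, provided that it is posed at the midpoint.

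In practice, full rank always certifies local identification. With slack inequalities, a deficient rank refutes it at a regular point. At an irregular point the parameters may still be identified but, under Condition \ref{cond:smooth}, there are pairs of admissible points arbitrarily close to them that the data cannot distinguish.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}
\label{app:Proofs}

We begin with the identity behind all three parts of the theorem.

\begin{lemma}[Midpoint identity]
\label{lemma:mid}
The equation
\begin{equation}
\label{eq:Cayley}
(I+Q)(I-H)=2I
\end{equation}
defines a bijection, continuous in both directions, between skew-symmetric $H$ and orthogonal $Q$ with $I+Q$ nonsingular. It pairs $H=0$ with $Q=I$. For any such pair, $X=M-MH$ if and only if $M=(X+XQ)/2$, and in that case
\begin{equation}
\label{eq:mid}
X,\ XQ\in\Ls\quad\Longleftrightarrow\quad M,\ MH\in\Ls.
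\end{equation}
\end{lemma}

\begin{proof}
Either factor in Eq. (\ref{eq:Cayley}), if nonsingular, determines the other continuously. For skew-symmetric $H$, the factor $I-H$ is nonsingular because $v'(I_n-H_p)v=v'v$. The equation gives $Q=(I-H)^{-1}(I+H)$, so
\[
QQ'=I\iff(I+H)(I+H)'=(I-H)(I-H)'\iff H+H'=0.
\]
Since $(I+Q)/2$ is the inverse of $I-H$, the relations $X=M(I-H)$ and $M=X(I+Q)/2$ are the same. They give $XQ=2M-X=M+MH$, and Eq. (\ref{eq:mid}) follows because $\Ls$ is a linear space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Sufficiency in (a), (b) and (c).} Suppose that identification fails. Then there are admissible points $A^k$ and $A^kQ^k$, both tending to $A$, with $Q^k\neq I$ orthogonal. In (a) and (b) we can take $A^k=A$, and in (c) the map $\G$ is continuous. In either case $X^k=\G(A^k)\to X$. As $Q^k\to I$, for large $k$ the lemma pairs $Q^k$ with some $H^k\neq0$, and the midpoint $M^k$ of $X^k$ and $X^kQ^k$ satisfies $M^kH^k\in\Ls$. By Eq. (\ref{eq:V}), $\rk\V(M^k)<s\nt$. Since $M^k\to X$ and full column rank is an open condition, (\ref{eq:rank}) fails.

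\medskip
\emph{Necessity in (b).} Suppose that $\V(X)h_0=0$ with $h_0\neq0$. Choose $r$ rows of $\V$ that are linearly independent at $X$, and let $W=W(M)$ consist of these rows evaluated at $M$. For $M$ in a small closed ball $B\subset\Ls$ centered at $X$ they remain independent, and they span all rows of $\V(M)$ because $r$ is the largest rank. The least squares residual
\[
h(M)=h_0-W'(WW')^{-1}Wh_0
\]
therefore solves $\V(M)h(M)=0$; if $r=0$, read $h(M)=h_0$. Since $h(X)=h_0$, we can take $B$ so small that $h(M)\neq0$ on it. The corresponding skew-symmetric tuple $H(M)$ satisfies $MH(M)\in\Ls$.

The functions $H(M)$ and $MH(M)$ are rational with no pole on $B$, hence bounded and Lipschitz there. So, for all small $t>0$,
\[
M\longmapsto X+tMH(M)
\]
is a contraction of $B$ into itself, and has a fixed point $M_t$. Put $H_t=tH(M_t)\neq0$. Then $X=M_t-M_tH_t$, with $M_t$ and $M_tH_t$ in $\Ls$. By the lemma, the orthogonal $Q_t\neq I$ paired with $H_t$ satisfies $\G(AQ_t)=XQ_t\in\Ls$, and $Q_t\to I$ as $t\to0$. The points $AQ_t\neq A$ are equivalent to $A$ and tend to it. They are admissible for small $t$ because $A$ is interior. Thus the model is not locally identified at $A$.

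\medskip
\emph{Necessity in (c).} Here $X$ itself can serve as the midpoint. Suppose that $XH\in\Ls$ for a skew-symmetric $H\neq0$. Since $\G$ maps neighborhoods of $A$ onto neighborhoods of $X$, there are positive $t_k\to0$ and points $A^k\to A$ with $\G(A^k)=X-t_kXH$. Let $Q^k$ be paired with $t_kH$. By the lemma, $\G(A^k)$ and $\G(A^kQ^k)$ lie in $\Ls$. The distinct equivalent points $A^k$ and $A^kQ^k$ tend to the interior point $A$, so they are eventually admissible. Thus the model is not identified around $A$.
\end{proof}

\section{Examples}
\label{app:examples}

In both examples $s=2$ and $G(A_p)=A_{p0}'$, so Conditions \ref{cond:equiv} and \ref{cond:smooth} hold. We write $a_{p,ij}$ for the entries of $A_{p0}$ and normalize its diagonal to be positive. The point $A$ is given by $A_{10}=A_{20}=I_n$ and $A_{1+}=A_{2+}=0$. The points equivalent to it are those with $\tilde A_{p0}$ orthogonal and $\tilde A_{p+}=0$.

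\subsection{Trivariate SVAR-WB identified at an irregular point}

Take $n=3$ and the restrictions of BK's Appendix B.2:
\[
a_{1,12}=a_{1,13}=a_{1,23}=0,\qquad a_{2,11}=a_{1,11},\qquad a_{2,13}=a_{2,23}=0.
\]
The point $A$ is admissible and interior. Let $\tilde A$ be admissible and equivalent to it. The matrix $\tilde A_{10}$ is orthogonal and lower triangular with positive diagonal, so it is $I_3$. The stability restriction gives $\tilde a_{2,11}=1$, which forces the other entries in the first row of the orthogonal matrix $\tilde A_{20}$ to vanish. As $\tilde a_{2,23}=0$, this matrix is also lower triangular, so it is $I_3$. Hence $A$ is globally identified.

However, for $H_1=0$ and $H_2=e_2e_1'-e_1e_2'$, the tuple $XH=(0,H_2)$ satisfies all six restrictions. So $\rk\V(X)<6=s\nt$, which contradicts the unqualified ``only if'' of BK's Theorem 5. The point is irregular: on $\Ls$,
\[
\det\V_1=\pm\,a_{1,22}\,a_{1,33}\,a_{2,21}\,a_{2,33},\qquad \det\V_2=\pm\,a_{1,33}\,a_{2,33},
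\]
so $r=6$ by Corollary \ref{corol:Rec}. The nearby pairs promised by Theorem \ref{theo:main}(c) are obtained by replacing $A_{20}$ with $I_3\pm tH_2$. Both signs give $\Sigma_2^{-1}=\operatorname{diag}(1+t^2,1+t^2,1)$.

The proof of identification did not use $a_{2,13}=0$. Without that restriction, $A$ remains globally identified although $f=5<s\nt$. Thus the order condition, too, can fail at an identified point that is irregular.

\subsection{Bivariate SVAR-WB identified by binding sign restrictions}

Take $n=2$, no equality restrictions, and the sign restrictions $a_{p,12}\geq0$ and $a_{p,21}\geq0$ for $p=1,2$. Then $r=0$, so every admissible point is regular and (\ref{eq:rank}) fails. An orthogonal $2\times2$ matrix with positive diagonal is a rotation, and its off-diagonal entries sum to zero. The sign restrictions force both to vanish, so $A$ is globally identified. The requirement that $A$ be interior therefore cannot be removed from Theorem \ref{theo:main}(b).

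\end{document}
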